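# The Price of Bandit Feedback in Differentially Private Online Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many rounds a private algorithm for online submodular minimization needs under bandit feedback before its average regret falls below a small constant. With $n$ elements and full information, about $n/\epsilon$ rounds are needed. With bandit feedback, the answer depends on who sees the chosen sets.

When the chosen sets are public, as in the model of Cardoso and Cummings, the answer is $\tilde\Theta(n^2+n^{3/2}/\epsilon)$. We give an efficient $\epsilon$-differentially private algorithm with expected regret $\tilde O\big((n^2+n^{3/2}/\epsilon)^{1/3}T^{2/3}\big)$. We also prove a lower bound of $\Omega(\min\{T,\ n\sqrt T+n^{3/2}/\epsilon\})$, which holds for i.i.d. modular costs and for approximate privacy.

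When each user's own set is hidden from the other users, the answer is $\tilde\Theta(n^2+n/\epsilon)$. The same algorithm with different noise is $\epsilon$-jointly differentially private and has expected regret $\tilde O\big((nT)^{2/3}+\sqrt{nT/\epsilon}\big)$. Bandit feedback therefore multiplies the privacy term by $\sqrt n$ when exploration is public, and leaves it unchanged when exploration is hidden.

## 1 Introduction

Many online learning systems serve one person per round and learn from that person's reaction. Their later decisions can reveal the reaction, which is why one asks for them to be private. Privacy and limited feedback each slow learning down. This paper studies their combined effect when the decisions are sets and the costs are submodular.

A function $f:2^{[n]}\to[-1,1]$ is *submodular* if
$$f(A\cup\{i\})-f(A)\ \ge\ f(B\cup\{i\})-f(B)\qquad\text{whenever }A\subseteq B\text{ and }i\notin B.$$
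It is *modular* if equality always holds. In *Online Submodular Minimization*, submodular functions $f_1,\dots,f_T$ are fixed in advance. In round $t$ the algorithm chooses $S_t\subseteq[n]$ and pays $f_t(S_t)$. Its regret is
$$\operatorname{Regret}(T)=\sum_{t=1}^T f_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^T f_t(S).$$
With *full information* the algorithm then sees $f_t$. With *bandit feedback* it sees only $f_t(S_t)$. For costs in $[-M,M]$, all regret bounds scale by $M$.

We use two standard notions of privacy.

**Definition 1** (Differential privacy [13] and joint differential privacy [20]). An algorithm is *$(\epsilon,\delta)$-differentially private* if, for every $t$, all sequences $F,F'$ of submodular functions into $[-1,1]$ that differ only in round $t$, and every event $E$ determined by $(S_1,\dots,S_T)$,
$$\Pr\nolimits_F[E]\le e^\epsilon\Pr\nolimits_{F'}[E]+\delta .$$
It is *$(\epsilon,\delta)$-jointly differentially private* if this holds for the events determined by $(S_s)_{s\ne t}$. We omit $\delta$ when it is zero.

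We call these the *public* and *hidden* settings. Cardoso and Cummings [7] introduced the problem in the public setting, and stated a bandit regret bound of $\tilde O(n^{3/2}T^{3/4}/\epsilon)$. That bound is no better than the trivial $2T$ until $T$ is about $n^6/\epsilon^4$. We ask how many users are really needed. Define the *learning time* as the least $T$ for which some private algorithm guarantees $\mathbb E[\operatorname{Regret}(T)]\le\alpha T$, where $\alpha\in(0,1/10]$ is a fixed constant.

**Motivating Example.** In the application proposed in [7], a retailer offers each customer a bundle of complementary products and sees only how well that bundle did. The learning time is the number of customers needed before the retailer competes with the best fixed bundle. If offers are posted where anyone can read them, the retailer is in the public setting. If each offer appears only on its customer's screen, joint privacy protects that customer even when all the others collude. Our results show that the first arrangement can need $\sqrt n$ times as many customers as the second.

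### 1.1 Our Results and Techniques

Throughout, $0<\epsilon\le1$. The notation $\tilde O,\tilde\Theta$ hides powers of logarithms of $n$, $T$ and $1/\epsilon$.

**Theorem 1** (Informal). *With bandit feedback, there is an $\epsilon$-differentially private algorithm with*
$$\mathbb E[\operatorname{Regret}(T)]=\tilde O\Big(\big(n^2+n^{3/2}/\epsilon\big)^{1/3}\,T^{2/3}\Big).$$
*Every $(\epsilon,\delta)$-differentially private bandit algorithm with $\delta\le\epsilon/\sqrt n$ has worst-case expected regret $\Omega(\min\{T,\ n\sqrt T+n^{3/2}/\epsilon\})$.*

The algorithm estimates a subgradient by a private scalar times a public direction of length at most $\sqrt n$. Pure privacy against all shifts of that length requires noise of order $n/\epsilon$ per coordinate. However, only the $T$ directions actually played need protection. We show that Gaussian noise of scale $\tilde O(\sqrt n/\epsilon)$, together with rare jumps along those directions, already gives pure privacy.

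The lower bound must handle algorithms that choose their sets in light of what they have learned. We use a fingerprinting identity on the subspace that the algorithm has explored little. This subspace is determined by the public output, so privacy limits how it can depend on the unknown cost.

**Theorem 2** (Informal). *With bandit feedback, there is an $\epsilon$-jointly differentially private algorithm with*
$$\mathbb E[\operatorname{Regret}(T)]=\tilde O\Big((nT)^{2/3}+\sqrt{nT/\epsilon}\Big).$$
*Every such algorithm has worst-case expected regret $\Omega(\min\{T,\ n\sqrt T+n/\epsilon\})$.*

When the direction is hidden, the privacy loss is controlled by the *mean* of the estimate. By submodularity, this mean has bounded $\ell_1$ norm, although the estimate itself is large and dense.

The resulting learning times are as follows. The first row is standard and is included for comparison.

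| Feedback | Sets | Learning time |
|---|---|---|
| Full information | public or hidden | $\tilde\Theta(n/\epsilon)$ |
| Bandit | public | $\tilde\Theta(n^2+n^{3/2}/\epsilon)$ |
| Bandit | hidden | $\tilde\Theta(n^2+n/\epsilon)$ |

Up to logarithms, privacy leaves the bandit learning time unchanged exactly when $\epsilon\gtrsim n^{-1/2}$ for public sets, and $\epsilon\gtrsim1/n$ for hidden sets. Evaluating the lower bound near the learning time also shows that the coefficient of $T^{2/3}$ in Theorem 1 is optimal up to logarithms.

We do not determine the optimal dependence on $\alpha$, or equivalently the minimax regret at every horizon, for general submodular costs. For i.i.d. modular costs we do: the lower bound in Theorem 1 is tight up to logarithms for all $T$ (Proposition 9).

### 1.2 Related Work

The closest work is [7]. Its conference version states the bandit bound $\tilde O(n^{3/2}T^{2/3}/\epsilon)$, which gives learning time $\tilde O(n^{9/2}/\epsilon^3)$. Like [7], we follow Smith and Thakurta [24] in feeding tree-aggregated gradient estimates to a regularized leader. Our proofs do not use the guarantees of [7].

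Without privacy, Hazan and Kale [18] obtained regret $O(nT^{2/3})$. Bandit convex optimization applies through the Lovász extension, and its best known rate is $\tilde O(n^{3/2}\sqrt T)$ [3]. Asi, Raman and Talwar [2] privatize a bandit algorithm by repeating each action about $1/\epsilon$ times and adding Laplace noise. Applied to a noise-tolerant algorithm with the rate of [3], this gives $\tilde O(n^{3/2}\sqrt{T/\epsilon})$. That is better than our bound at very long horizons, but trivial until $T\approx n^3/\epsilon$. No algorithm converted in this way has learning time $o(n^2/\epsilon)$, because linear bandits already need $\Omega(n^2)$ observations [11].

Our estimator combines the threshold rounding of [18] with one-point estimation by smoothing [16]. Smoothing has been applied to submodular minimization in [10, 15]. The contribution of this paper lies in the privacy terms.

Hardt and Talwar [17] and Nikolov, Talwar and Zhang [21] showed, using convex geometry, that pure privacy can come within logarithmic factors of Gaussian noise over a finite data universe. Lemma 4 is an explicit instance of that phenomenon, with coordinatewise error bounds and a direct sampler.

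The main lower bound builds on fingerprinting and score attacks [5, 6]. Its $n\sqrt T$ term is known [11]. Bounds of order $n/\epsilon$ follow from the private Assouad method [1] and do not use bandit feedback. The contrast between visible and hidden actions is studied in [25], chiefly for $K$-armed bandits, with a further discussion of linear bandits. Joint privacy for contextual bandits goes back to [23], and the idea that hidden randomness strengthens privacy underlies amplification by subsampling [4].

## 2 Preliminaries

Assume $n,T\ge2$ and put $\Lambda=\ln(2nT)$. Let $\chi_S$ be the indicator vector of $S$, and let $\operatorname{clip}$ denote coordinatewise projection onto $[0,1]$.

A standard logistic variable $Z$ satisfies $\Pr[Z>r]=1/(1+e^r)$. A vector $Z$ of $n$ such variables therefore satisfies
$$\Pr[\|Z\|_\infty>r]\le2ne^{-r},\qquad \mathbb E\|Z\|_\infty\le\ln(2n)+1\le2\Lambda. \tag{1}$$

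### 2.1 Submodular Functions

Given an ordering of $[n]$, let $B_k$ consist of its first $k$ elements. The *greedy vector* $b$ of $f$ for this ordering assigns $f(B_k)-f(B_{k-1})$ to the $k$-th element. Greedy vectors are subgradients of the Lovász extension.

**Lemma 1** ([14, 19]). *If $f:2^{[n]}\to[-1,1]$ is submodular, then $\|b\|_1\le4$. Moreover, $f(R)\ge f(\emptyset)+\langle b,\chi_R\rangle$ for every $R$, with equality for $R=B_0,\dots,B_n$.*

### 2.2 Follow the Regularized Leader

The next lemma is the usual guarantee for the regularizer $\|x-\frac12\mathbf 1\|_2^2/(2\eta)$ on the cube.

**Lemma 2** ([22]). *Let $z_1,\dots,z_T\in\mathbb R^n$ and $x_t^\circ=\operatorname{clip}(\frac12\mathbf 1-\eta\sum_{s<t}z_s)$. For every $x\in[0,1]^n$,*
$$\sum_t\langle z_t,x^\circ_t-x\rangle\le\frac n{8\eta}+\eta\sum_t\|z_t\|_2^2 .$$

### 2.3 Tools from Differential Privacy

We use tree-based aggregation [8, 12]. A *dyadic interval* is a set $\{j2^k+1,\dots,(j+1)2^k\}\subseteq[T]$. Put $D=1+\lfloor\log_2T\rfloor$. Each round lies in at most $D$ dyadic intervals, and each prefix $[t]$ has a canonical partition into at most $D$ of them.

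Given a stream $z_1,z_2,\dots$, the tree releases
$$w_I=\sum_{s\in I}z_s+\zeta_I$$
when the interval $I$ ends, where $\zeta_I$ is fresh noise. The noisy prefix sum $v_t$ is the sum of the $w_I$ over the partition of $[t]$, and $v_0=0$. We say the noise has *level $\nu$* if
$$\mathbb E\Big\|v_t-\sum_{s\le t}z_s\Big\|_\infty\le\nu\qquad\text{for all }t.$$

## 3 Public Setting

Both settings use Algorithm 1. They differ only in the noise and the tuning.

> **Algorithm 1: Soft-Threshold Leader**
>
> **Input:** width $0<h\le1/\Lambda$, step size $\eta$, and a rule for drawing the noise $\zeta_I$.
>
> Put $a=h\Lambda$ and $W=1+2a$. For $t=1,\dots,T$:
> 1. Set $x_t=\operatorname{clip}(\frac12\mathbf 1-\eta v_{t-1})$.
> 2. Draw $\tau_t$ uniformly from $[-a,1+a]$, and set $p_t(i)=1/\big(1+e^{(\tau_t-x_t(i))/h}\big)$.
> 3. Put each $i$ into $S_t$ independently with probability $p_t(i)$.
> 4. Output $S_t$ and observe $f_t(S_t)$.
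> 5. Set $u_t=\chi_{S_t}-p_t$, and pass $z_t=f_t(S_t)\,u_t$ to the tree.

With either noise rule below, a round takes $O(n\log T)$ arithmetic operations and scalar random draws, amortized. We need the following properties of the estimate, which are proved in Appendix A.

**Lemma 3.** *Fix $x\in[0,1]^n$ and a submodular $f:2^{[n]}\to[-1,1]$. Generate $S,u,z$ by steps 2–5, and put $g=(W/h)\,\mathbb E z$. Then:*

*(a) $\|g\|_1\le4$.*

*(b) $\mathbb E\langle c,z\rangle^2\le h\|c\|_2^2$ for every $c\in\mathbb R^n$. In particular, $\mathbb E\|z\|_2^2\le nh$.*

*(c) $\mathbb E f(S)-f(R)\le\langle g,x-\chi_R\rangle+12a+4/T$ for every $R\subseteq[n]$.*

The next lemma supplies the noise for the public setting.

**Lemma 4** (Gaussian noise with jumps). *Let $u_1,\dots,u_m\in\mathbb R^n$ have Euclidean norm at most $B$, and let $\kappa,\epsilon_0>0$. Put*
$$\sigma=\frac{B\sqrt{2\kappa}}{\epsilon_0},\qquad\lambda=\frac{2\kappa}{\epsilon_0},\qquad\zeta=\sigma G+\lambda\sum_{j=1}^mk_ju_j .$$
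*Here $G$ is a standard Gaussian vector, the $k_j$ are integers with $\Pr[k_j=k]\propto e^{-\kappa|k|}$, and all are independent. Then the density $\rho$ of $\zeta$ satisfies*
$$|\ln\rho(w+ru_j)-\ln\rho(w)|\le\epsilon_0|r|\qquad\text{for all }w\in\mathbb R^n,\ r\in\mathbb R,\ j\in[m].$$

*Proof.* Let $J=\lambda\sum_jk_ju_j$. The density $\rho(w)\propto\mathbb E\exp(-\|w-J\|_2^2/(2\sigma^2))$ is smooth and positive. Fix $w$ and $j$, and put $\phi(r)=\ln\rho(w+ru_j)$.

Shifting $k_j$ by one changes its probability by a factor of at most $e^\kappa$. Hence
$$\phi(\pm\lambda)\le\phi(0)+\kappa.$$

Expanding the square shows that $\phi(r)+r^2\|u_j\|_2^2/(2\sigma^2)$ is the logarithm of a positive mixture of exponentials of affine functions of $r$. It is therefore convex, and lies above its tangent at $0$. This gives
$$\phi(\pm\lambda)\ge\phi(0)\pm\lambda\phi'(0)-\frac{\lambda^2B^2}{2\sigma^2}.$$

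Combining the two inequalities,
$$|\phi'(0)|\le\frac\kappa\lambda+\frac{\lambda B^2}{2\sigma^2}=\epsilon_0.$$
This holds at every $w$, so integrating along $u_j$ proves the claim. ∎

In this section, $\zeta_I$ is drawn from Lemma 4 with the directions $(u_s)_{s\in I}$ and the parameters
$$B=\sqrt n,\qquad \kappa=\Lambda,\qquad \epsilon_0=\epsilon/(2D).$$

**Theorem 3** (Privacy guarantee). *With this noise, Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* We show that the whole transcript $\big((\tau_t,S_t)_t,(w_I)_I\big)$ is private. Let $\pi(\tau,S\mid x)$ be the density of steps 2 and 3, and let $\rho_I$ be the density of $\zeta_I$. By the chain rule, the transcript has density
$$\prod_{t=1}^T\pi(\tau_t,S_t\mid x_t)\ \prod_I\rho_I\Big(w_I-\sum_{s\in I}f_s(S_s)\,u_s\Big). \tag{2}$$
Each $x_t$ is a function of the $w_I$, and each $u_t$ is a function of $(x_t,\tau_t,S_t)$. So $x_t$, $u_t$ and $\rho_I$ are determined by the transcript.

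Fix the transcript and replace $f_t$ by $f_t'$. Only the at most $D$ factors with $t\in I$ change. Their arguments move by $ru_t$ with $|r|\le2$. By Lemma 4, the density changes by a factor of at most $e^{2D\epsilon_0}=e^\epsilon$. ∎

**Theorem 4** (Regret guarantee). *Let $\nu=8\sqrt n\,D^{3/2}\Lambda/\epsilon$ and $N=n(n+\nu)$. Suppose $T\ge N\Lambda$. With this noise, $h=(N/(T\Lambda^2))^{1/3}$, and $\eta$ as in Lemma 5 below, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{Regret}(T)]\le16\,(N\Lambda)^{1/3}T^{2/3}+4=\tilde O\Big(\big(n^2+n^{3/2}/\epsilon\big)^{1/3}T^{2/3}\Big).$$
*If $T<N\Lambda$, always playing $\emptyset$ meets the same bound.*

### 3.1 Regret Analysis of Algorithm 1

The regret depends on the noise only through its level.

**Lemma 5.** *If the noise has level $\nu$ and $\eta=\sqrt{n/(4hT(n+\nu))}$, then*
$$\mathbb E[\operatorname{Regret}(T)]\le4\sqrt{n(n+\nu)T/h}+12h\Lambda T+4 .$$

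*Proof.* Let $R$ minimize $\sum_tf_t$, and let $x_t^\circ$ be as in Lemma 2. Let $g_t$ be $W/h$ times the conditional mean of $z_t$ given the history before round $t$. Both $x_t$ and $x_t^\circ$ are determined by that history. By Lemma 3(c),
$$\mathbb E[\operatorname{Regret}(T)]\le\sum_t\mathbb E\langle g_t,x_t^\circ-\chi_R\rangle+\sum_t\mathbb E\langle g_t,x_t-x_t^\circ\rangle+12aT+4 .$$

The first sum equals $(W/h)\,\mathbb E\sum_t\langle z_t,x_t^\circ-\chi_R\rangle$. By Lemma 2, Lemma 3(b) and $W\le3$, it is at most $n/(h\eta)+3\eta nT$.

For the second sum, $\|x_t-x_t^\circ\|_\infty\le\eta\|v_{t-1}-\sum_{s<t}z_s\|_\infty$. By Lemma 3(a), the sum is at most $4\eta\nu T$.

The two sums total at most $n/(h\eta)+4\eta(n+\nu)T$. Substituting $\eta$ gives the claim. ∎

*Proof of Theorem 4.* We bound the level of the noise. The Gaussian part of a prefix sum has coordinate variance at most $D\sigma^2$. Its expected $\ell_\infty$ norm is therefore at most $\sigma\sqrt{2D\Lambda}$.

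The jump part has at most $T$ terms $\lambda ku_s$, each with $\|u_s\|_\infty\le1$. With $q=e^{-\Lambda}$, we have $\mathbb E|k|=2q/(1-q^2)\le1/T$. So the jump part has expected $\ell_\infty$ norm at most $\lambda$. Altogether,
$$\sigma\sqrt{2D\Lambda}+\lambda=\frac{4\sqrt n\,D^{3/2}\Lambda+4D\Lambda}{\epsilon}\le\nu .$$

The assumption $T\ge N\Lambda$ gives $h\Lambda\le1$, so Lemma 5 applies and yields the bound. For $T<N\Lambda$, the bound exceeds $2T$. ∎

**Remark** (Full information). The same decomposition gives the standard upper bound in the first row of the table. Play $\{i:x_t(i)>\tau_t\}$ with $\tau_t$ uniform on $[0,1]$. Let $z_t$ be the greedy vector for a decreasing ordering of $x_t$. By Lemma 1, Laplace noise of scale $8D/\epsilon$ gives $\epsilon$-differential privacy, and it has level $\nu=\tilde O(1/\epsilon)$. The regret is at most $n/(8\eta)+\eta T(16+4\nu)$, which is $\tilde O(\sqrt{nT/\epsilon})$ for the best $\eta$.

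## 4 Hidden Setting

We now use the fact that observers of user $t$ see neither $\tau_t$ nor $S_t$. Put
$$\beta=\min\Big\{\frac1n,\ \frac{\epsilon}{10h}\Big\},\qquad\sigma=\frac D\beta .$$
Let every coordinate of every $\zeta_I$ be $\sigma$ times an independent standard logistic variable.

**Theorem 5** (Privacy guarantee). *With this noise, Algorithm 1 is $\epsilon$-jointly differentially private.*

*Proof.* Fix $t$. We show that $\big((\tau_s,S_s)_{s\ne t},(w_I)_I\big)$ is private with respect to $f_t$. Its density is obtained by integrating $(\tau_t,S_t)$ out of (2), where now every $\rho_I$ is the same product density $\rho$.

Fix the remaining variables. This fixes $x_t$ and all $z_s$ with $s\ne t$. For each $I\ni t$, put $r_I=w_I-\sum_{s\in I\setminus\{t\}}z_s$, and define
$$\psi(z)=\sum_{I\ni t}\big[\ln\rho(r_I-z)-\ln\rho(r_I)\big].$$
The density equals $\mathbb E\,e^{\psi(z_t)}$ times a factor that does not depend on $f_t$. Here the expectation is over $(\tau_t,S_t)\sim\pi(\cdot\mid x_t)$.

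The one-dimensional logistic log-density of scale $\sigma$ has first derivative in $[-1/\sigma,1/\sigma]$ and second derivative in $[-1/(2\sigma^2),0]$. So $c=\nabla\psi(0)$ satisfies $\|c\|_\infty\le\beta$, and
$$\langle c,z\rangle-\tfrac14\beta^2\|z\|_2^2\ \le\ \psi(z)\ \le\ \langle c,z\rangle .$$

Let $X=\langle c,z_t\rangle$. Since $\|z_t\|_\infty\le1$, we have $|X|\le\beta n\le1$. Lemma 3(a) and (b) give
$$|\mathbb EX|\le4h\beta,\qquad\mathbb EX^2\le hn\beta^2\le h\beta,\qquad\beta^2\,\mathbb E\|z_t\|_2^2\le h\beta .$$
We bound $\mathbb E\,e^{\psi(z_t)}$ from below by Jensen's inequality, and from above using $e^X\le1+X+X^2$. This gives
$$e^{-5h\beta}\le\mathbb E\,e^{\psi(z_t)}\le e^{5h\beta}.$$

These bounds hold for every submodular $f_t$ with values in $[-1,1]$. Replacing $f_t$ therefore changes the density by a factor of at most $e^{10h\beta}\le e^\epsilon$. ∎

**Theorem 6** (Regret guarantee). *Let $h=(n^2/T)^{1/3}$ and $\nu=2D\sigma\Lambda$. Suppose $h\Lambda\le1$. With this noise and $\eta$ as in Lemma 5, Algorithm 1 satisfies*
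$$\mathbb E[\operatorname{Regret}(T)]=O\Big(\Lambda^{3/2}\big((nT)^{2/3}+\sqrt{nT/\epsilon}\,\big)\Big).$$
*If $h\Lambda>1$, always playing $\emptyset$ meets the same bound.*

*Proof.* By (1), the noise has level $\nu=O(\Lambda^3(n+h/\epsilon))$. Lemma 5 bounds the regret by
$$O\Big(\Lambda^{3/2}\sqrt{n^2T/h+nT/\epsilon}+h\Lambda T\Big).$$
Our choice of $h$ gives $\sqrt{n^2T/h}=hT=(nT)^{2/3}$. If $h\Lambda>1$, then $2T\le2\Lambda(nT)^{2/3}$. ∎

## 5 Lower Bounds

Each proof in this section bounds the expected regret on a random sequence of modular functions. Some fixed sequence then has at least that expected regret.

**Theorem 7** (Bandit feedback). *Let $n\ge256$. Every bandit algorithm has worst-case expected regret at least*
$$\min\Big\{\frac T8,\ \frac{n\sqrt T}{64}\Big\}.$$
*If the algorithm is $(\epsilon,\delta)$-differentially private, its worst-case expected regret is also at least*
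$$\min\Big\{\frac T8,\ \frac{n^{3/2}}{256\,(\epsilon+\delta\sqrt n)}\Big\}.$$

**The instance.** Fix $\gamma\in(0,1/2]$, and draw $\theta$ uniformly from the Euclidean unit ball. Given $\theta$, draw the $f_t$ independently as follows. For each $i$, with probability $\gamma|\theta_i|/\sqrt n$, let
$$f_t(S)=\operatorname{sign}(\theta_i)\,(2\chi_S(i)-1).$$
These probabilities sum to at most $\gamma$. With the remaining probability, $f_t$ is the constant $+1$ or the constant $-1$, each equally likely.

Write $e(S)=(2\chi_S-\mathbf 1)/\sqrt n$, which is a unit vector. Then $f_t(S)\in\{\pm1\}$ has mean $\gamma\langle\theta,e(S)\rangle$.

Put $e_t=e(S_t)$ and $y_t=f_t(S_t)$. Given $\theta$, the history $\omega=(S_t,y_t)_{t\le T}$ has probability
$$P_\theta(\omega)=Q(\omega)\prod_{t=1}^T\frac{1+\gamma y_t\langle\theta,e_t\rangle}2. \tag{3}$$
Here $Q(\omega)$ is the probability that the algorithm plays these sets when fed these values, and it does not depend on $\theta$. The score is
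$$\ell=\nabla_\theta\ln P_\theta(\omega)=\sum_t\xi_te_t,\qquad\xi_t=\frac{\gamma y_t}{1+\gamma y_t\langle\theta,e_t\rangle}.$$

Let $V=\frac1T\sum_te_te_t^\top$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $V$ with eigenvalue at most $16/n$. It depends only on the sets played. Since $\operatorname{tr}V=1$, we have $n-\operatorname{tr}\Pi\le n/16$. Finally, define
$$\Delta=\sup_\theta\big|\mathbb E_\theta\langle\Pi\theta,\ell\rangle\big|,$$
where $\mathbb E_\theta$ denotes expectation given $\theta$.

The proof uses two lemmas. The first shows that low regret forces $\Delta$ to be large, and the second bounds $\Delta$ from above.

**Lemma 6.** *If $\Delta\le n/8$, the expected regret on this instance is at least $\gamma T/4$.*

*Proof.* Let $r(\theta)=(1-\|\theta\|_2^2)/2$. Then $\mathbb Er=1/(n+2)$ and $\mathbb E\|\theta\|_2^2=n\,\mathbb Er$. Since $r$ vanishes on the unit sphere and $\nabla r=-\theta$, the divergence theorem gives
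$$\mathbb E\langle\theta,H(\theta)\rangle=\mathbb E[r\operatorname{div}H]$$
for every smooth vector field $H$.

Apply this to $H(\theta)=\sum_\omega P_\theta(\omega)\,\Pi_\omega\theta$, which is a polynomial in $\theta$. Its divergence is $\mathbb E_\theta[\operatorname{tr}\Pi+\langle\Pi\theta,\ell\rangle]$, so
$$\mathbb E\|\Pi\theta\|_2^2=\mathbb E[r\operatorname{tr}\Pi]+\mathbb E[r\langle\Pi\theta,\ell\rangle].$$
Subtracting this from $\mathbb E\|\theta\|_2^2=n\,\mathbb Er$ gives
$$\mathbb E\|\theta-\Pi\theta\|_2^2\le\frac{n/16+\Delta}{n+2}\le\frac3{16}.$$

The eigenvalues of $V$ are at most $16/n\le1/16$ on the range of $\Pi$, and at most $1$ on its orthogonal complement. Hence $\mathbb E[\theta^\top V\theta]\le1/4$. By Cauchy–Schwarz, the algorithm's expected cost is
$$\gamma\,\mathbb E\sum_t\langle\theta,e_t\rangle\ \ge\ -\gamma T\sqrt{\mathbb E[\theta^\top V\theta]}\ \ge\ -\gamma T/2 .$$

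The set $\{i:\theta_i<0\}$ has expected cost $-\gamma T\,\mathbb E\|\theta\|_1/\sqrt n$. For a standard Gaussian vector $G$,
$$\mathbb E\|\theta\|_1=\frac n{n+1}\cdot\frac{\mathbb E\|G\|_1}{\mathbb E\|G\|_2}\ge\frac n{n+1}\sqrt{\frac{2n}\pi}\ge\frac34\sqrt n .$$
So the best fixed set has expected cost at most $-3\gamma T/4$, and the lemma follows. ∎

**Lemma 7.** *Every bandit algorithm has $\Delta\le2\gamma\sqrt T$. Every $(\epsilon,\delta)$-differentially private bandit algorithm has $\Delta\le2\gamma T(4\epsilon/\sqrt n+\delta)$.*

*Proof.* Fix $\theta$. Given the past and $S_t$, the variable $\xi_t$ has mean zero. Also $|\xi_t|\le2\gamma$. Thus $\mathbb E_\theta\|\ell\|_2^2\le4\gamma^2T$, which gives the first claim because $\|\Pi\theta\|_2\le1$.

For the second claim, let $X_t=\langle\Pi\theta,e_t\rangle$. It is a function of the output $(S_1,\dots,S_T)$, and $|X_t|\le1$. For every output,
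$$\frac1T\sum_t|X_t|\le\sqrt{(\Pi\theta)^\top V\,(\Pi\theta)}\le\frac4{\sqrt n}. \tag{4}$$

Let $\mathbb E^{+}$ and $\mathbb E^{-}$ refer to the experiments in which $f_t$ is replaced by the constant $+1$ or $-1$. Multiplying (3) by $\xi_t$ turns its $t$-th factor into $\gamma y_t/2$. Therefore
$$\mathbb E_\theta[\xi_tX_t]=\frac\gamma2\big(\mathbb E^{+}X_t-\mathbb E^{-}X_t\big). \tag{5}$$

Let $P$ be the law of the output in the original experiment, and $P'$ its law in either modified one. Apply privacy to each realization of the functions and average. This gives
$$\sum_o\big(P'(o)-e^\epsilon P(o)\big)_+\le\delta,\qquad\sum_o\big(e^{-\epsilon}P(o)-P'(o)\big)_+\le\delta .$$
Since $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$, it follows that
$$|\mathbb E^{\pm}X_t-\mathbb E_\theta X_t|\le2\epsilon\,\mathbb E_\theta|X_t|+2\delta.$$
By (5), $|\mathbb E_\theta[\xi_tX_t]|\le2\gamma(\epsilon\,\mathbb E_\theta|X_t|+\delta)$. Summing over $t$ and using (4) proves the claim. ∎

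*Proof of Theorem 7.* For the two bounds take, respectively,
$$\gamma=\min\Big\{\frac12,\ \frac n{16\sqrt T}\Big\}\qquad\text{and}\qquad\gamma=\min\Big\{\frac12,\ \frac{n^{3/2}}{64\,T(\epsilon+\delta\sqrt n)}\Big\}.$$
In each case Lemma 7 gives $\Delta\le n/8$, and Lemma 6 gives regret at least $\gamma T/4$. ∎

The statistic $X_t$ involves user $t$'s own set. This is why the second bound does not apply in the hidden setting. There we use the following standard bound, proved in Appendix A.

**Theorem 8** (Any feedback). *Every $(\epsilon,\delta)$-jointly differentially private algorithm, even with full information, has worst-case expected regret at least $\min\{T/2,\ n/(8(\epsilon+\delta))\}$.*

Theorems 3–8 prove Theorems 1 and 2. Together with the remark in Section 3.1, they give the table of learning times. Finally, Theorem 7 is tight at every horizon for the class of instances it uses.

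**Proposition 9.** *If the $f_t$ are i.i.d. and modular, there is an $\epsilon$-differentially private bandit algorithm with expected regret $O(n\sqrt{T\Lambda}+n^{3/2}\Lambda^2/\epsilon)$.*

## A Omitted Proofs

**Proof of Lemma 3.** Let $Y=x+hZ$, where $Z$ has independent standard logistic coordinates and is independent of $\tau$. Then $\Pr[Y_i>\tau\mid\tau]=p(i)$, so we may realize $S$ as $\{i:Y_i>\tau\}$. The density of $Y_i$ at the point $\tau$ is $p(i)(1-p(i))/h$. Let $b$ be the greedy vector for the decreasing ordering of $Y$, which almost surely has no ties.

(a) Given $\tau$, the coordinates of $\chi_S$ are independent. Hence
$$\mathbb E[z(i)\mid\tau]=p(i)(1-p(i))\ \mathbb E\big[f(S\cup\{i\})-f(S\setminus\{i\})\mid\tau\big].$$
The last expectation is the conditional mean of $b(i)$ given that $Y_i$ takes the value $\tau$. Integrating over $\tau$, whose density is $1/W$, gives
$$g(i)=\mathbb E\big[b(i)\,\mathbf 1\{-a\le Y_i\le1+a\}\big]. \tag{6}$$
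By Lemma 1, $\|g\|_1\le\mathbb E\|b\|_1\le4$.

(b) Given $\tau$, the coordinates of $u$ are independent and centered, with variances $p(i)(1-p(i))$. The density formula gives $\mathbb E[p(i)(1-p(i))]\le h/W\le h$. Since $|f|\le1$,
$$\mathbb E\langle c,z\rangle^2\le\mathbb E\langle c,u\rangle^2\le h\|c\|_2^2 .$$

(c) The set $S$ is a prefix of the ordering. By Lemma 1,
$$f(S)-f(R)\le\langle b,\chi_S-\chi_R\rangle.$$
Given $Y$, the mean of $\chi_S(i)$ is $q(i)=\operatorname{clip}((Y_i+a)/W)$. Since $x(i)\in[0,1]$,
$$|q(i)-x(i)|\le\frac{|hZ_i+a(1-2x(i))|}{W}\le h|Z_i|+a .$$
Using $\|b\|_1\le4$ and (1), we obtain
$$\mathbb Ef(S)-f(R)\le\langle\mathbb Eb,\ x-\chi_R\rangle+4(2h\Lambda+a)=\langle\mathbb Eb,\ x-\chi_R\rangle+12a .$$
Finally, (6) and (1) give $\|g-\mathbb Eb\|_1\le4\Pr[\|Z\|_\infty>\Lambda]\le4/T$. Since $\|x-\chi_R\|_\infty\le1$, the claim follows. ∎

**Proof of Theorem 8.** This is the coupling argument of [1]. Let $\gamma=\min\{1,\ n/(4T(\epsilon+\delta))\}$, and draw $\theta$ uniformly from $\{\pm1\}^n$. In each round, independently, draw a uniform index $i$ and a sign $\xi$ with mean $\gamma\theta_i$. Set $f_t(S)=\xi\,(2\chi_S(i)-1)$. Each element on which $S_t$ disagrees with $\{i:\theta_i=-1\}$ costs an extra $2\gamma/n$ in expectation.

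The set $S_t$ depends only on earlier functions. By joint privacy, changing one of them moves the law of $S_t$ by at most $e^\epsilon-1+\delta\le2(\epsilon+\delta)$ in total variation.

If $\theta_i$ is flipped, the two sequences can be coupled so that each function differs with probability $\gamma/n$. The law of $S_t$ therefore moves by at most $2(\epsilon+\delta)\gamma T/n\le1/2$. Hence $S_t$ is wrong on each element with probability at least $1/4$. The expected regret is at least $\gamma T/2$. ∎

**Proof of Proposition 9.** Write the mean cost as $\mu_0+\sum_i\mu_i(2\chi_S(i)-1)$. We use successive elimination in epochs $j=0,1,\dots$ of length $2^j$, truncating the last one. Initially every element is undecided.

In each round, decided elements keep their decision, and undecided elements are included independently with probability $1/2$. Let $u_t$ equal $2\chi_{S_t}-\mathbf 1$ on the undecided elements and $0$ elsewhere. Then $f_t(S_t)u_t(i)$ has conditional mean $\mu_i$ for every undecided $i$.

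At the end of a complete epoch, release $\sum_tf_t(S_t)u_t$ over that epoch plus the noise of Lemma 4. Use the epoch's directions, with $B=\sqrt n$, $\kappa=3\Lambda$ and $\epsilon_0=\epsilon/2$. Each round enters at most one release, so the proof of Theorem 3 gives $\epsilon$-differential privacy.

Let $\hat\mu$ be the release of epoch $j$ divided by $2^j$. The probability that any jump ever occurs is at most $2Te^{-3\Lambda}$. By Hoeffding's inequality, Gaussian tails and a union bound, there is an absolute constant $C$ such that, with probability $1-O(1/T)$, all undecided elements in all complete epochs satisfy
$$|\hat\mu_i-\mu_i|\le d_j:=C\Big(\sqrt{\Lambda/2^j}+\frac{\sqrt n\,\Lambda}{\epsilon\,2^j}\Big).$$

After epoch $j$, permanently include $i$ if $\hat\mu_i<-d_j$, and permanently exclude it if $\hat\mu_i>d_j$. On the event above, every decision is correct, and every element still undecided has $|\mu_i|\le2d_j$.

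Relative to the minimizer of the mean cost, epoch $j+1$ then has excess mean cost $O(2^jnd_j)$. Summing over epochs gives $O(n\sqrt{T\Lambda}+n^{3/2}\Lambda^2/\epsilon)$. The first epoch and the failure event contribute $O(1)$. Finally, by the maximal inequality over $2^n$ sets [9], the best set in hindsight beats the minimizer of the mean cost by $O(\sqrt{nT})$ in expectation. ∎
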